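\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BC}{\mathbb C}
\newcommand{\ot}{\otimes}
\newcommand{\R}{\mathbf R}
\newcommand{\ur}{\underline{\mathbf R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Mn}{M_{\langle n,2,2\rangle}}

\begin{document}

\title[On the order of border rank algorithms]{On the order of border rank algorithms for $n\times 2$ by $2\times 2$ matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the length of a border rank algorithm over $\BC$ depends on its order, the number of derivatives it uses. We split $\Mn$ into two copies of a partial matrix multiplication tensor, and show that the shortest algorithm of order $h$ for that tensor has exactly $\lceil \frac{3n}2+\frac n{2(h+1)}\rceil$ terms, for all $n$ and $h$. For $\Mn$ itself we prove that first order algorithms need at least $19n/6$ terms, which exceeds the border rank when $n\geq 13$. We also show that the eight term, second order algorithm of Alekseev and Smirnov cannot be replaced by a first order one of the same length.
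\end{abstract}
\maketitle

\section{Introduction}

A border rank algorithm saves multiplications by taking derivatives. This paper asks how much each further derivative saves.

An {\it algorithm of order $h$ and length $r$} for a tensor $T\in A\ot B\ot C$ is a congruence
\begin{equation}\label{alg}
\sum_{s=1}^r a_s(t)\ot b_s(t)\ot c_s(t)\equiv t^hT \pmod{t^{h+1}},
\end{equation}
where $a_s,b_s,c_s$ are vector valued polynomials. Let $\R_h(T)$ be the least such $r$. Then $\R_0(T)\geq \R_1(T)\geq\cdots$. The sequence starts at the rank and stabilizes at the border rank $\ur(T)$, see \cite{Sch} and \cite[\S 15.4, \S 20.6]{BCS}.

Landsberg and Ryder \cite{LR} examined the known algorithms for $T_{BCLRS,m}$, the product of an $m\times 2$ matrix having one zero entry with a $2\times 2$ matrix. For $m=2,3,4$ these are due to Bini-Capovani-Lotti-Romani \cite{BCLR}, Alekseev-Smirnov \cite{AS} and Smirnov \cite{Smi}. Each has length $3m-1$, but their orders are $1$, $2$ and $5$, and the geometry in \cite{LR} becomes harder to see as the order rises. All three were found by computer, so one may wonder whether the rise is an artifact of the search. We prove the following.

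\begin{itemize}
\item The step from first to second order is forced: $T_{BCLRS,m}$ has no first order algorithm of length $3m-1$ for any $m\geq 3$ (Corollary \ref{bclrs}).
\item For all $n$, $\R_1(\Mn)\geq 19n/6$ (Theorem \ref{first}). This exceeds the border rank by at least $n/6-2$. Moreover $\R_1(M_{\langle 5,2,2\rangle})=17$ (Theorem \ref{five}).
\item If one entry is deleted for every row, alternately from the input and from the output, one obtains a tensor $T_{p,q}$ with $p+q=n$ and $|p-q|\leq 1$. Two copies of it add up to $\Mn$. For this tensor the question has a complete answer (Theorem \ref{exact}):
$$
\R_h(T_{p,q})=\Big\lceil \frac{3n}2+\frac n{2(h+1)}\Big\rceil\qquad\text{for all } h\geq 0.
$$
In particular, for odd $n$ its border rank is first attained at order $n-1$.
\end{itemize}

Most earlier work on the order concerns upper bounds. Lehmkuhl and Lickteig \cite{LL} bounded the order needed to attain the border rank by an exponential function, and Ganesh, Koiran and Oliveira \cite{GKO} gave polynomial bounds under genericity hypotheses. In the other direction, Liu \cite{Liu} proved lower bounds on a related quantity, the numerical precision an algorithm requires, for example for a truncated product of polynomials. At order zero, Shitov \cite{Shi} (see \cite[\S 2]{Yang}) showed $\R_0(\Mn)=\lceil 7n/2\rceil$. The general inequality $\R_0\leq (2h+1)\R_h$ is too weak to carry this to positive order. We know of no earlier proof that $\R_1>\ur$ for a matrix multiplication tensor.

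In \S\ref{tensors} we define the tensors, and in \S\ref{modules} we rewrite \eqref{alg} as linear algebra over $\BC[t]/(t^{h+1})$. In \S\ref{odd} and \S\ref{even} we give two families of algorithms, which are shown to be optimal in \S\ref{lower}. First order algorithms for $\Mn$ and $T_{BCLRS,m}$ are treated in \S\ref{firstsec} and \S\ref{fivesec}. We end in \S\ref{rems} with what is left open.

\subsection*{Notation}
All vector spaces are complex, and $\dim$ always means dimension over $\BC$, also for modules. In explicit formulas we omit tensor signs, writing $xyz$ for $x\ot y\ot z$.

\section{Matrix multiplication and its halves}\label{tensors}

As in \cite{LR}, let $\dim U=n$ and $\dim V=\dim W=2$, and write
$$
\Mn=\sum_{i,j,k}x^i_jy^j_kz^k_i\in (U^*\ot V)\ot(V^*\ot W)\ot(W^*\ot U)=A\ot B\ot C.
$$
Setting $x^1_1=0$ in $M_{\langle m,2,2\rangle}$ gives $T_{BCLRS,m}$. The tensor $M_{\langle 2m-1,2,2\rangle}$ is a sum of two copies of it \cite{BCLR,LR}, so
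\begin{equation}\label{glue}
\R_h(M_{\langle 2m-1,2,2\rangle})\leq 2\R_h(T_{BCLRS,m}).
\end{equation}
Thus \cite{BCLR} gives $\R_1(M_{\langle 3,2,2\rangle})\leq 10$ and \cite{AS} gives $\R_2(M_{\langle 5,2,2\rangle})\leq 16$. One row costs $4$ multiplications, and two rows cost $7$ by Strassen's algorithm. Hence
\begin{equation}\label{tenthirds}
\R_1(\Mn)\leq \lceil 10n/3\rceil .
\end{equation}

Now let $n=p+q$. Set $x^i_1=0$ in $p$ of the rows and $z^1_i=0$ in the other $q$. With $y_0=y^2_2$, $y_1=y^2_1$, $y_2=y^1_2$ and the other variables renamed, what is left of $\Mn$ is
$$
T_{p,q}:=\sum_{i=0}^{p-1}x_i(y_0z_i'+y_1z_i'')+\sum_{j=0}^{q-1}(x_j'y_0+x_j''y_2)z_j
\in \BC^{p+2q}\ot\BC^3\ot\BC^{2p+q}.
$$
The deleted terms form a second copy of $T_{p,q}$, with $y^1_1$ in the role of $y_0$. Therefore
\begin{equation}\label{halves}
\R_h(\Mn)\leq 2\R_h(T_{p,q}).
\end{equation}
Also $T_{p+p',q+q'}$ is the sum of a copy of $T_{p,q}$ and a copy of $T_{p',q'}$.

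Transposing matrices exchanges $A$ and $C$ and preserves $\Mn$. It takes $T_{p,q}$ to $T_{q,p}$, by $x\leftrightarrow z$ and $y_1\leftrightarrow y_2$. We call the result of applying this symmetry to a formula or an argument its {\it mirror image}.

\section{What is an algorithm of order $h$?}\label{modules}

Let $\Lambda=\BC[t]/(t^{h+1})$. Give $\Lambda^r$ the coordinatewise product and the pairing $\langle\phi,\psi\rangle=\sum_s\phi_s\psi_s$. Evaluation on the $a_s$, $b_s$, $c_s$ defines linear maps $\alpha_t,\beta_t,\gamma_t$ from $A^*,B^*,C^*$ to $\Lambda^r$, and \eqref{alg} says
\begin{equation}\label{tri}
\langle \alpha_t(\xi)\beta_t(\theta),\gamma_t(\eta)\rangle=t^h\,T(\xi,\theta,\eta).
\end{equation}

We always assume $b_s(0)\neq 0$ for all $s$. This is arranged by discarding zero terms and moving powers of $t$ from $b_s$ to $a_s$. If $\theta\in B^*$ vanishes on no $b_s(0)$, then $\beta_t(\theta)$ is a unit of $\Lambda^r$. Dividing $\beta_t$ and multiplying $\alpha_t$ by this unit, we obtain $\beta_t(\theta)=1$. We call this {\it normalizing at $\theta$}.

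\begin{lemma}\label{room}
Let $F,G$ be $r\times m$ matrices over $\Lambda$ with $G^TF=t^hI_m$. Then
$$
\dim\,(\im F+\ker G^T)/\im F\leq (h+1)(r-m).
$$
\end{lemma}

\begin{proof}
Lift $F,G$ to matrices $\tilde F,\tilde G$ over $\BC[[t]]$. Then $\tilde G^T\tilde F=t^hE$ with $E$ invertible, so $\ker\tilde G^T$ is free of rank $r-m$. An element of $\ker G^T$ lifts to a vector $v$ with $\tilde G^Tv=t^{h+1}w$, and then $v-t\tilde FE^{-1}w\in\ker\tilde G^T$. So the quotient is generated over $\Lambda$ by $r-m$ elements.
\end{proof}

\section{$T_{m+1,m}$}\label{odd}

For any vectors $X_s\in A[t]$ and $Z_s\in C[t]$ indexed by $s\in\mathbb Z/N$,
\begin{multline}\label{conv}
\sum_sX_s(y_1Z_s+y_0Z_{s-1}+ty_2Z_{s-3})\\
=\frac1N\sum_{\zeta^N=1}\Big(\sum_s\zeta^{-s}X_s\Big)(y_1+\zeta y_0+t\zeta^3y_2)\Big(\sum_s\zeta^sZ_s\Big).
\end{multline}
The right side has $N$ terms of rank at most one. Their $B$-factors limit to points of the line $\mathbb P\langle y^2_1,y^2_2\rangle$, as do those of the algorithms in \cite[\S 6, \S 7]{LR}.

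Weighting the variables of a convolution by powers of $t$ is a classical device, see \cite{Str87}. It was recently used to degenerate polynomial multiplication to sums of matrix products that share a factor \cite{OAI,ABZ}.

\begin{proposition}\label{oddprop}
For all $m\geq 0$, $\R_{2m}(T_{m+1,m})\leq 3m+2$.
\end{proposition}

\begin{proof}
Take $N=3m+2$, $h=2m$ and $X_0=0$. For $0\leq i\leq m$ and $0\leq j<m$ put
\begin{align*}
X_{3i-1}&=x_i,& Z_{3i-2}&=t^hz_i',& Z_{3i-1}&=t^hz_i'',\\
Z_{3j}&=t^{2j}z_j,& X_{3j+1}&=t^{h-2j}x_j',& X_{3j+3}&=t^{h-2j-1}x_j''.
\end{align*}
This defines each $X_s$ and $Z_s$ once. All $Z_s$ other than $Z_0,Z_3,\dots,Z_{3m-3}$ are divisible by $t^h$. In particular $Z_{-4}=Z_{3m-2}$ is, and $t^{2j+2}$ divides $Z_{3j+3}$ also when $j=m-1$. So modulo $t^{h+1}$ the summands $s=3i-1$, $3j+1$, $3j+3$ on the left of \eqref{conv} are respectively
$$
t^hx_i(y_1z_i''+y_0z_i'),\qquad t^hx_j'y_0z_j,\qquad t^hx_j''y_2z_j.\qedhere
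$$
\end{proof}

\section{$T_{2m,2m}$}\label{even}

Here we use two convolutions, mirror images of each other, and one further term that completes both.

\begin{proposition}\label{evenprop}
For all $m\geq 1$, $\R_{2m-1}(T_{2m,2m})\leq 6m+1$.
\end{proposition}

\begin{proof}
Let $h=2m-1$ and compute modulo $t^{h+1}$. Write $T_{2m,2m}$ as $T_{m,m}$ plus a second copy whose $x$ and $z$ variables carry bars. In \eqref{conv} take $N=3m$, and for $0\leq j<m$ put
\begin{align*}
X_{3j-1}&=x_j,& Z_{3j-2}&=t^hz_j',& Z_{3j-1}&=t^hz_j'',\\
Z_{3j}&=t^{2j}z_j,& X_{3j+1}&=t^{h-2j}x_j',& X_{3j}&=t^{h-2j+1}x''_{j-1}-\sum_{i=j}^mt^{i-j}\bar x_i.
\end{align*}
Here $x''_{-1}:=0$ and $\bar x_m:=x''_{m-1}$. In \eqref{conv} the vector $X_{3j}$ is multiplied by
$$
t^{2j}y_1z_j+t^hy_0z_j''+t^{2j-1}y_2z_{j-1},
$$
except that for $j=0$ the last summand is $t^hy_2z_{m-1}$. So the left side of \eqref{conv} is
\begin{multline*}
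G=t^h\Big(T_{m,m}-x''_{m-1}y_2z_{m-1}-\bar x_0y_2z_{m-1}-\sum_{j<m}\bar x_jy_0z_j''\Big)\\
-\sum_{j\leq i,\ j\leq m-1}t^{i+j}\bar x_iy_1z_j-\sum_{j<i,\ j\leq m-2}t^{i+j}\bar x_iy_2z_j,
\end{multline*}
where $0\leq i,j\leq m$ in the last two sums.

Put $z_m:=\bar z''_{m-1}$. Let $\bar G$ be the mirror image of $G$ with barred and unbarred variables exchanged, and let
$$
P=\Big(\sum_{i=0}^mt^i\bar x_i\Big)(y_1+y_2)\Big(\sum_{j=0}^mt^jz_j\Big).
$$
The double sums in $G$ and $\bar G$ cancel all terms of $P$ except those with $i=j=m$, which are divisible by $t^{h+1}$, and
$$
t^h\bar x_my_2z_{m-1}=t^hx''_{m-1}y_2z_{m-1},\qquad t^h\bar x_{m-1}y_1z_m=t^h\bar x_{m-1}y_1\bar z''_{m-1}.
$$
Thus $G+\bar G+P$ is an algorithm of order $h$ and length $6m+1$ for
$$
T_{2m,2m}-\bar x_0y_2z_{m-1}-\bar x_{m-1}y_1z_0-\sum_{j<m}(\bar x_jy_0z_j''+\bar x_j''y_0z_j).
$$
The substitution
$$
x''_{m-1}\mapsto x''_{m-1}+\bar x_0,\quad \bar z''_{m-1}\mapsto\bar z''_{m-1}+z_0,\quad
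\bar z_j'\mapsto\bar z_j'+z_j'',\quad x_j'\mapsto x_j'+\bar x_j''
$$
takes this tensor to $T_{2m,2m}$.
\end{proof}

\section{$T_{p,q}$ at every order}\label{lower}

\begin{theorem}\label{exact}
Let $n=p+q\geq 1$ and $h\geq 0$. Then
$$
\R_h(T_{p,q})\geq\Big\lceil\frac{3n}2+\frac n{2(h+1)}\Big\rceil,
$$
and equality holds if $|p-q|\leq 1$.
\end{theorem}

\begin{proof}
Take an algorithm of order $h$ and length $r$. For scalars $\epsilon_1,\epsilon_2$, the substitution
$$
y_1\mapsto y_1+\epsilon_1y_0,\quad z_i'\mapsto z_i'-\epsilon_1z_i'',\quad y_2\mapsto y_2+\epsilon_2y_0,\quad x_j'\mapsto x_j'-\epsilon_2x_j''
$$
preserves $T_{p,q}$. For general $\epsilon_1,\epsilon_2$ it makes the $y_0$-coefficient of every $b_s(0)$ nonzero. After normalizing, $\beta_t$ sends the basis dual to $y_0,y_1,y_2$ to elements $1,f,g$ of $\Lambda^r$, which we treat as diagonal matrices.

Let $X,X',X'',Z,Z',Z''$ be the matrices over $\Lambda$ whose columns are the images under $\alpha_t,\gamma_t$ of the vectors dual to the $x_i$, $x_j'$, $x_j''$, $z_j$, $z_i'$, $z_i''$. Then \eqref{tri} says
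$$
Z'^TX=Z''^TfX=t^hI_p,\qquad Z^TX'=Z^TgX''=t^hI_q,
$$
and that the other $23$ products of one of $Z^T,Z'^T,Z''^T$, one of $1,f,g$, and one of $X,X',X''$ are zero. Define submodules of $\Lambda^r$ by
\begin{align*}
P_0&=\im(X,fX,X'),& P_1&=P_0+\im X'',& P_2&=P_1+\im gX,\\
Q_0&=\im(Z,gZ,Z'),& Q_1&=Q_0+\im Z'',& Q_2&=Q_1+\im fZ,
\end{align*}
and let $\lambda_i=\dim P_i/P_{i-1}$ and $\mu_i=\dim Q_i/Q_{i-1}$. We have
\begin{equation}\label{gram}
(Z',Z'',Z)^T(X,fX,X')=t^hI_{2p+q},\qquad (Z',Z'',Z)^T(X'',gX)=0.
\end{equation}
Lemma \ref{room} gives $\lambda_1+\lambda_2\leq(h+1)(r-2p-q)$. Adding the mirror image,
\begin{equation}\label{budget}
\lambda_1+\lambda_2+\mu_1+\mu_2\leq (h+1)(2r-3n).
\end{equation}

It remains to show that the left side is at least $n$. We use the $q\times p$ matrix $N=Z^TfgX$, which \eqref{tri} does not prescribe. Let $\nu$ be the number of nonzero entries in the Smith normal form of $tN$.

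First we show $\lambda_1\geq q-\nu$. The submodule $L=\{u\in\Lambda^q: X''u\in P_0\}$ has codimension $\lambda_1$. For $u\in L$, \eqref{gram} forces the coefficients expressing $X''u$ to be divisible by $t$:
$$
X''u=t(Xu_1+fXu_2+X'u_3).
$$
Multiplying by $Z^Tg$ gives $t^hu=tNu_2$. So $t^hL$ lies in $\im(tN)\cap t^h\Lambda^q$, which has dimension $\nu$. But $t^hL$ is isomorphic to the image of $L$ in $\Lambda^q/t\Lambda^q$, so it has dimension at least $q-\lambda_1$. This proves the claim. Its mirror image is $\mu_1\geq p-\nu$.

Next we show $\lambda_2+\mu_2\geq 2\nu$. The submodules
$$
L'=\{u\in\Lambda^p:gXu\in P_1\},\qquad L''=\{v\in\Lambda^q:fZv\in Q_1\}
$$
have codimensions $\lambda_2$ and $\mu_2$. By \eqref{gram} and its mirror image, for $u\in L'$ and $v\in L''$ we may write
\begin{align*}
gXu&=t(Xu_1+fXu_2+X'u_3)+X''u_4,\\
fZv&=t(Zv_1+gZv_2+Z'v_3)+Z''v_4,
\end{align*}
with the $u_i$ and $v_i$ depending $\BC$-linearly on $u$ and $v$. Substituting the first line and then the second,
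\begin{align*}
v^TNu&=(fZv)^TgXu=t\,(fZv)^TfXu_2\\
&=t^2v_2^TNu_2+t^{h+1}v_4^Tu_2=v_2^T(t^2N)u_2.
\end{align*}
For any matrix $E$ over $\Lambda$, the coefficient of $t^h$ in $v^TEu$ is a $\BC$-bilinear form of rank $\dim\im E$. We have shown that the form of $N$, restricted to $L''\times L'$, is a pullback of the form of $t^2N$. The restriction lowers the rank by at most $\lambda_2+\mu_2$, so
$$
\lambda_2+\mu_2\geq\dim\im N-\dim\im t^2N\geq 2\nu.
$$
The last step holds because $\im N$ has $\nu$ cyclic summands of dimension at least two.

Thus the left side of \eqref{budget} is at least $(q-\nu)+(p-\nu)+2\nu=n$, which proves the lower bound.

Now let $|p-q|\leq 1$. By symmetry assume $p\geq q$. We first note that
\begin{equation}\label{block}
\R_h(T_{k,k})\leq 3k+1\qquad\text{for }1\leq k\leq h+1.
\end{equation}
For even $k$ this follows from Proposition \ref{evenprop}. For $k=2m+1$, add the algorithm of Proposition \ref{oddprop} to its mirror image. Splitting off a copy of $T_{h+1,h+1}$ lowers the asserted value by exactly $3(h+1)+1$, so we may assume $1\leq n\leq 2h+2$. If $n$ is even, use \eqref{block}. If $n=2m+1\leq h+1$, use Proposition \ref{oddprop}. If $n=2m+1>h+1$, the asserted value is $3m+3$, and we add \eqref{block} for $k=m$ to the two terms of $T_{1,0}$.
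\end{proof}

\begin{corollary}\label{order}
If $|p-q|\leq 1$ and $n=p+q\geq 1$, then $\ur(T_{p,q})=\lfloor 3n/2\rfloor+1$. The least order at which this length is attained is $n-1$ for odd $n$, and $n/2-1$ for even $n$.
\end{corollary}

With \eqref{halves} we also obtain
\begin{equation}\label{Mupper}
\R_h(\Mn)<3n+\frac n{h+1}+2,\qquad \ur(\Mn)\leq 2\lfloor 3n/2\rfloor+2.
\end{equation}

Unbounded order is needed for direct sums of two full matrix products as well.

\begin{corollary}
An algorithm for $M_{\langle m,1,2\rangle}\oplus M_{\langle m,2,1\rangle}$ whose length equals the border rank has order at least $m/2-1$.
\end{corollary}

\begin{proof}
The direct sum is $T_{m,m}$ with each $x_j'y_0z_j$ replaced by $x_j'y_3z_j$, where $y_3$ is a new variable. Setting $y_3=y_0$ shows that at order $h$ its length is at least $3m+m/(h+1)$. So it suffices to show that its border rank is at most $3m+2$.

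Add $t\zeta^4y_3$ to the middle factor on the right of \eqref{conv}. This adds $t\sum_sX_sy_3Z_{s-4}$ on the left. In the proof of Proposition \ref{oddprop} set $x_0=z_0'=z_0''=0$, and replace the definition of the $X_{3j+1}$ by $X_1=0$ and $X_{3j+4}=t^{h-2j-1}x_j'$. Modulo $t^{h+1}$, the summand $s=3j+4$ is $t^hx_j'y_3z_j$, and the summands $s=3j+3$ and $s=3i-1$ with $i\geq1$ are unchanged.
\end{proof}

\section{First order algorithms for $\Mn$}\label{firstsec}

\begin{theorem}\label{first}
For all $n$, $\R_1(\Mn)\geq 19n/6$. In particular, by \eqref{Mupper}, no first order algorithm attains the border rank when $n\geq 13$.
\end{theorem}

We normalize at a general rank one matrix, as Shitov does for exact algorithms \cite{Shi}, \cite[\S 2]{Yang}. We then use Strassen's equations \cite{Str83}, in their Koszul form \cite{LO}, on the tangent space to the quadric of rank one matrices at that point. There the equations have an $n$-dimensional kernel on each side. The kernel vectors force extra terms unless they lie in certain subspaces $D_A$, $D_C$, and we show that these two subspaces cannot both be large.

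\subsection*{The spaces attached to an algorithm}
Write $T=\Mn$. As a trilinear form on $U\ot V^*$, $V\ot W^*$ and $W\ot U^*$ it is
$$
T(u\ot\nu,\,v\ot\omega,\,w\ot\mu)=\mu(u)\nu(v)\omega(w).
$$
Take a first order algorithm of length $r$. Write $\alpha_t=\alpha+t\dot\alpha$, and similarly for $\beta_t$ and $\gamma_t$. Let $\cA=\alpha(A^*)$ and $\cC=\gamma(C^*)$, which are subspaces of $\BC^r$. By \eqref{tri}, for all $\theta\in B^*$,
\begin{gather}
\langle\beta(\theta)\cA,\cC\rangle=0,\label{zero}\\
T(\xi,\theta,\eta)=
\begin{cases}
\langle\dot\alpha(\xi)\beta(\theta),\gamma(\eta)\rangle&\text{if }\alpha(\xi)=0,\\
\langle\alpha(\xi)\beta(\theta),\dot\gamma(\eta)\rangle&\text{if }\gamma(\eta)=0.
\end{cases}\label{one}
\end{gather}

Choose bases $v_1,v_2$ of $V$ and $w^1,w^2$ of $W^*$, with dual bases $v^1,v^2$ and $w_1,w_2$. Define
\begin{align*}
U_A&=\{u\in U:\alpha(u\ot v^2)=0\},& j_A(u)&=\dot\alpha(u\ot v^2),\\
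U_C&=\{\mu\in U^*:\gamma(w_2\ot\mu)=0\},& j_C(\mu)&=\dot\gamma(w_2\ot\mu),\\
S_A&=\{\phi\in\BC^r:\beta(v_1\ot W^*)\phi\subset\cA\},&
S_C&=\{\psi\in\BC^r:\beta(V\ot w^1)\psi\subset\cC\}.
\end{align*}
For $\omega\in W^*$, multiplication by $\beta(v_2\ot\omega)$ gives a map
$$
\Psi_\omega:S_A\to\BC^r/(\cA+j_A(U_A)).
$$
Up to a scalar, this pencil of maps depends only on $v_1$. We choose $(v_1,w^1)$ so that the following conditions and their mirror images hold.
\begin{enumerate}
\item[(G1)] No $b_s(0)$ vanishes on $v_1\ot w^1$.
\item[(G2)] The rank of $\Psi_{w^1}$ is maximal among the $\Psi_\omega$.
\item[(G3)] The dimension of $\ker\alpha\cap(U\ot\nu)$, for $\nu\neq0$, is minimal at $\nu=v^2$.
\item[(G4)] Viewing the $b_s(0)$ as maps $V\to W$, each quadratic form $v\mapsto b_s(0)v\wedge b_{s'}(0)v$ that vanishes at $v_1$ vanishes identically.
\end{enumerate}
A general pair has these properties. For (G2), note that the condition is constructible and holds, for each $v_1$, on a dense open set of $w^1$. Conditions (G3) and (G4) are used only in \S\ref{fivesec}.

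Normalize at $v_1\ot w^1$, which does not affect these conditions, and put
$$
f=\beta(v_1\ot w^2),\qquad g=\beta(v_2\ot w^1),\qquad k=\beta(v_2\ot w^2).
$$
Now $S_A=\{\phi\in\cA:f\phi\in\cA\}$ and $S_C=\{\psi\in\cC:g\psi\in\cC\}$. The mirror symmetry exchanges $f$ and $g$. Let
$$
D_A=\{u\in U_A:j_A(u)\in gS_A+\cA\},\qquad D_C=\{\mu\in U_C:j_C(\mu)\in fS_C+\cC\},
$$
and set
\begin{gather*}
\rho_A=\dim\cA,\qquad e_A=\dim U_A,\qquad d_A=\dim D_A,\\
\kappa_A=\dim\{\phi\in S_A:g\phi\in\cA\},\qquad \sigma_A=3\rho_A-\kappa_A.
\end{gather*}
The subscript $C$ denotes the mirror images. No subscript denotes the sum, as in $e=e_A+e_C$.

\subsection*{The inequalities}

\begin{lemma}\label{koszul}
We have $e\leq n$, $\ \sigma+e\geq 7n$, and $2r\geq\sigma+e_A-d_A$.
\end{lemma}

\begin{proof}
For $u\in U_A$ and $\mu\in U_C$, \eqref{one} gives $\mu(u)=T(u\ot v^2,v_2\ot w^2,w_2\ot\mu)=0$. So $U_A\subset U_C^\perp$ and $e\leq n$.

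On $\Lambda^r\oplus\Lambda^r$ consider the form $\Omega((\phi_1,\phi_2),(\psi_1,\psi_2))=\langle\phi_1,\psi_2\rangle-\langle\phi_2,\psi_1\rangle$. With $f_t=\beta_t(v_1\ot w^2)$ and $g_t=\beta_t(v_2\ot w^1)$, define
$$
K_A(\xi_0,\xi_1,\xi_2)=\big(f_t\alpha_t(\xi_0)+\alpha_t(\xi_1),\ g_t\alpha_t(\xi_0)+\alpha_t(\xi_2)\big).
$$
Define $K_C(\eta_0,\eta_1,\eta_2)$ by the same formula with $\gamma_t$ in place of $\alpha_t$. In $\Omega(K_A\xi,K_C\eta)$ the two terms containing $f_tg_t$ cancel. Writing $\xi_i=\sum_ju_{ij}\ot v^j$ and $\eta_i=\sum_jw_j\ot\mu_{ij}$, we get from \eqref{tri} that $\Omega(K_A\xi,K_C\eta)=t\Phi(\xi,\eta)$, where
$$
\Phi=\mu_{22}(u_{01})+\mu_{01}(u_{12})+\mu_{21}(u_{11})-\mu_{02}(u_{21})-\mu_{11}(u_{02}+u_{21}).
$$
This form has rank $5n$. Its left kernel is $\{(0,0,u\ot v^2)\}$ and its right kernel is $\{(0,w_2\ot\mu,0)\}$.

Let $\bar K_A,\bar K_C$ be the reductions modulo $t$. They have ranks $\sigma_A$ and $\sigma_C$. Their kernels are $\Phi$-orthogonal, and meet the two kernels of $\Phi$ in dimensions $e_A$ and $e_C$. Hence
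$$
(6n-\sigma_A-e_A)+(6n-\sigma_C-e_C)\leq 5n,
$$
which is the second inequality.

The $\Omega$-orthogonal complement of $\im\bar K_C$ in $\BC^{2r}$ contains $\im\bar K_A$. By \eqref{one} it also contains $(0,j_A(u))$ for $u\in U_A$, because $T(u\ot v^2,v_1\ot W^*,C^*)=0$. Such a vector lies in $\im\bar K_A$ exactly when $u\in D_A$. So $2r-\sigma_C\geq\sigma_A+e_A-d_A$.
\end{proof}

\begin{lemma}\label{squeeze}
We have $2d_A+\kappa_A\leq\dim S_A\leq\rho_A-e_C-d_C$.
\end{lemma}

\begin{proof}
Write $\Psi_1=\Psi_{w^1}$ and $\Psi_2=\Psi_{w^2}$. These are multiplication by $g$ and by $k$. By \eqref{zero} and \eqref{one}, $j_A$ embeds $U_A$ in $\BC^r/\cA$. So for each $\phi\in\ker\Psi_1$ there is a unique $u=u(\phi)\in U_A$ with $g\phi\in j_A(u)+\cA$. The map $\phi\mapsto u(\phi)$ has image $D_A$ and a kernel of dimension $\kappa_A$. Thus $\dim\ker\Psi_1=d_A+\kappa_A$.

Suppose also $\Psi_2\phi=0$, say $k\phi\in j_A(\tilde u)+\cA$ with $\tilde u\in U_A$. For any $\mu\in U^*$ put $\psi=\gamma(w_2\ot\mu)$. Then \eqref{zero} and \eqref{one} give
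$$
\mu(u)=\langle kj_A(u),\psi\rangle=\langle kg\phi,\psi\rangle=\langle gj_A(\tilde u),\psi\rangle
=T(\tilde u\ot v^2,v_2\ot w^1,w_2\ot\mu)=0.
$$
So $u(\phi)=0$, and it follows that $\dim\Psi_2(\ker\Psi_1)\geq d_A$. By (G2) we have $\Psi_2(\ker\Psi_1)\subset\im\Psi_1$, since otherwise $\Psi_1+\epsilon\Psi_2$ would have larger rank than $\Psi_1$ for small $\epsilon\neq0$. Hence $\Psi_1$ has rank at least $d_A$, which proves the first inequality.

For the second, let $\phi=\alpha(u_1\ot v^1+u_2\ot v^2)$ and $\mu\in U_C$. By \eqref{one},
\begin{equation}\label{read}
\begin{gathered}
\langle f\phi,j_C(\mu)\rangle=\mu(u_1),\qquad\langle k\phi,j_C(\mu)\rangle=\mu(u_2),\\
\langle\phi,j_C(\mu)\rangle=\langle g\phi,j_C(\mu)\rangle=0.
\end{gathered}
\end{equation}
So $\phi\mapsto(u_1|_{U_C},u_2|_{D_C})$ is a well defined surjection $\cA\to U_C^*\oplus D_C^*$. We claim that it vanishes on $S_A$. Let $f\phi\in\cA$. By \eqref{read}, $j_C(\mu)$ is orthogonal to $\cA$, so $\mu(u_1)=0$. If $\mu\in D_C$, write $j_C(\mu)=f\psi+\psi'$ with $\psi,\psi'\in\cC$. Then
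$$
\mu(u_2)=\langle k\,(f\phi),\psi\rangle+\langle k\phi,\psi'\rangle=0
$$
by \eqref{zero}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{first}]
Adding Lemma \ref{squeeze} to its mirror image gives $3d+\kappa+e\leq\rho$. Since $3\rho=\sigma+\kappa$, this says $9d\leq\sigma-3e-2\kappa$. Adding the last inequality of Lemma \ref{koszul} to its mirror image gives $4r\geq2\sigma+e-d$. Therefore
\begin{equation}\label{final}
36r\geq 12(\sigma+e)+5\sigma+2\kappa.
\end{equation}
By Lemma \ref{koszul}, $\sigma+e\geq7n$ and $\sigma\geq6n$. So $36r\geq114n$.
\end{proof}

\begin{remark}
An exact algorithm becomes a first order one when each $a_s$ is multiplied by $t$. Then $\cA=0$, $e_A=n$ and $d_A=0$, and Lemma \ref{koszul} reduces to Shitov's bound $2r\geq7n$.
\end{remark}

\section{$M_{\langle5,2,2\rangle}$ and $T_{BCLRS,3}$}\label{fivesec}

For $n=5$, Theorem \ref{first} gives only $16$, the length attained at second order in \cite{AS}. We gain one more by finding an eigenvector, in the spirit of \cite[Lemma 9]{Yang}.

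\begin{theorem}\label{five}
$\R_1(M_{\langle5,2,2\rangle})=17$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{tenthirds}. Suppose $r\leq16$, and keep the notation of \S\ref{firstsec}. We have $\sigma\geq30$, and \eqref{final} gives $5\sigma+2\kappa\leq156$. As $\sigma+\kappa$ is divisible by $3$, this forces $\sigma=30$. By Lemma \ref{koszul}, $e=5$, so $U_A=U_C^\perp$.

By \eqref{read}, $\ker\alpha\subset U_A\ot V^*$. By (G3), $\ker\alpha$ meets both $U\ot v^1$ and $U\ot v^2$ in dimension at least $e_A$. Together with the mirror image, this shows
$$
\ker\alpha=U_A\ot V^*,\qquad\ker\gamma=W\ot U_C.
$$

By symmetry assume $e_A\geq3$. Lemma \ref{koszul} gives $d_A\geq1$, and then Lemma \ref{squeeze} gives $\dim S_A\geq2$. The proof of that lemma shows that elements of $S_A$ have $u_1\in U_C^\perp=U_A$. So $S_A$ lies in $\alpha(U\ot v^2)$, which has dimension $5-e_A\leq2$. Hence $S_A=\alpha(U\ot v^2)$.

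We claim $fS_A\subset S_A$. Let $\phi=\alpha(u\ot v^2)$ and write $f\phi=\alpha(u_1\ot v^1+u_2\ot v^2)$. For $\mu\in U_C$ we have $\gamma(w_1\ot\mu)=0$, so two uses of \eqref{one} give
$$
\mu(u_1)=\langle f\phi,\dot\gamma(w_1\ot\mu)\rangle=T(u\ot v^2,v_1\ot w^2,w_1\ot\mu)=0.
$$
Thus $u_1\in U_A$ and $f\phi\in\alpha(U\ot v^2)$, as claimed.

So there is a nonzero $\phi=\alpha(u\ot v^2)$ with $f\phi=\lambda\phi$ for some $\lambda\in\BC$. For $s$ in the support of $\phi$ we have $f_s=\lambda$, and
$$
b_s(0)(v_1+\epsilon v_2)=(1+\epsilon g_s)w_1+(\lambda+\epsilon k_s)w_2.
$$
These vectors agree at $\epsilon=0$, so by (G4) they are proportional for all $\epsilon$. Differentiating the ratio of the two coordinates at $\epsilon=0$ shows that $k_s-\lambda g_s$ takes a single value $\delta$ on the support of $\phi$. That is, $k\phi=\lambda g\phi+\delta\phi$. Pairing with $j_C(\mu)$ and using \eqref{read} gives $\mu(u)=0$ for all $\mu\in U_C$. Then $u\in U_A$ and $\phi=0$, a contradiction.
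\end{proof}

Thus $M_{\langle5,2,2\rangle}$ needs exactly $18$ multiplications at order zero \cite{Shi}, exactly $17$ at order one, and at most $16$ at order two.

\begin{corollary}\label{bclrs}
For all $m\geq3$, $\R_1(T_{BCLRS,m})\geq3m$. In particular $\R_1(T_{BCLRS,3})=9$, and the Alekseev-Smirnov algorithm has the least possible order among algorithms of length $8$.
\end{corollary}

\begin{proof}
For $m=3$, combine \eqref{glue} with Theorem \ref{five}. Length $9$ is attained by using Strassen's algorithm on the two full rows. For $m\geq4$, combine \eqref{glue} with Theorem \ref{first} and $19(2m-1)/6>2(3m-1)$.
\end{proof}

\section{Remarks on what is left open}\label{rems}

For the full tensor we have shown
$$
\lceil19n/6\rceil\leq\R_1(\Mn)\leq\lceil10n/3\rceil,
$$
and the upper bound is exact for $n=1,2,3,5$. We do not know whether it is exact for all $n$, that is, whether repeating the BCLR algorithm is essentially the best one can do at first order. The smallest undecided case is $n=4$, where the value is $13$ or $14$.

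For $h\geq2$ we prove no new lower bound on $\R_h(\Mn)$ or $\R_h(T_{BCLRS,m})$. In particular, we show only that an algorithm of length $11$ for $T_{BCLRS,4}$ has order at least two, while Smirnov's has order five. Theorem \ref{exact} does not transfer to the full tensor, because \eqref{halves} is strict for $n=2$ already at order zero.

\end{document}
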